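# A Sharp Lower Bound on the Confidence Radius of GLUCB for Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We determine how far the confidence radius of the GLUCB algorithm of Zaki, Mohan and Gopalan (2019) can be reduced. Its square is $\log\det V_t$ to leading order, which can be as large as $d\log t$. The authors of GLUCB expected the resulting factor $d$ in the sample complexity to be an artefact of a general concentration bound. We show that the algorithm needs this radius in full. In every dimension $d\ge 8$, if $\log\det V_t$ is multiplied by any constant below one, then on some instance GLUCB returns a wrong arm with probability close to one. The same happens if the squared radius is a small multiple of $d\log t$. The proof shows that GLUCB can be programmed: a suitable fixed arm set makes its greedy rule carry out a prescribed adaptive experiment.

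## 1 Introduction

This paper is about how much evidence an adaptive algorithm must collect before it declares the best arm of a linear bandit. The learner has a finite set of vectors in $\mathbb R^d$ and observes noisy values of an unknown linear function at vectors of its choice. It must name the maximiser with probability at least $1-\delta$.

Phased algorithms such as RAGE (Fiez et al., 2019) fix a batch of plays in advance, so their confidence widths need not grow with $d$. Fully adaptive algorithms reconsider after every observation. They include LinGapE (Xu et al., 2018) and GLUCB (Zaki et al., 2019), whose greedy sampling rules coincide (Degenne et al., 2020). Both use the ellipsoid of Abbasi-Yadkori et al. (2011), which is valid for every sampling rule, and both pay a factor $d$ for it. Zaki et al. attribute this factor to the generality of the concentration bound and state their belief that it can be improved (their Note 1 and concluding section).

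The general bound is known to be tight for *some* sampling rules. Lai and Wei (1982) give an adaptive design for which least squares is inconsistent. Khamaru et al. (2021) construct designs with normalised squared error of order $d\log t$ in one coordinate. Lattimore (2023) shows that the continuous-time version of the ellipsoid cannot be improved. These designs are built to create bias, and they leave the question about GLUCB open for two reasons. GLUCB chooses its own plays, by a rule that only tries to reduce a variance. Also, its answer could be right even when its ellipsoid misses the parameter.

For particular regret-minimising algorithms, the evidence points both ways. Hamidi and Bayati (2020) use changing action sets to show that linear Thompson sampling needs an inflated posterior. Ben Yahmed et al. (2026) show that LinUCB succeeds with any fixed positive width on curved action sets, although small widths fail on a polygon. We know of no earlier lower bound on the radius of GLUCB that grows with $d$.

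**Our contributions and organization.** Section 3 turns an adaptive experiment, written as a finite program, into a fixed arm set. Section 4 shows that GLUCB then runs the program, using six extra dimensions and polynomially many rounds (Theorem 2). We apply this to a version of the Lai–Wei design. It follows that the constant $1$ in front of $\log\det V_t$ is optimal for GLUCB, and that the order $d\log t$ is necessary (Theorem 1). Corollary 2 gives the consequence for sample complexity. All proofs are in the Appendix.

## 2 Problem Statement and Notation

An *instance* is a set $\mathcal X$ of $K$ arms in the unit ball of $\mathbb R^d$, together with a parameter $\theta^*$ that has $\|\theta^*\|\le1$ and a unique best arm $x^*$. Playing $x$ gives the reward $x^T\theta^*$ plus independent $\mathcal N(0,1)$ noise. The gaps are $\Delta_x=(x^*-x)^T\theta^*$, and $\Delta_{\min}$ is the smallest gap of a suboptimal arm. In the notation of Zaki et al., we take $R=S=\lambda=1$.

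After plays $x_1,\dots,x_t$ with rewards $Y_1,\dots,Y_t$, put
$$V_t=I+\sum_{n\le t}x_nx_n^T,\qquad \theta_t=V_t^{-1}\sum_{n\le t}x_nY_n .$$
A *radius* is any sequence $\beta_t\ge1$. It may depend on $\mathcal X$, on $\delta$ and on the history up to round $t$. Define
$$U_t(u)=\theta_t^Tu+\beta_t\|u\|_{V_t^{-1}},\qquad \mathrm{Score}_t(x;y)=\frac{|x^TV_t^{-1}y|}{\sqrt{1+x^TV_t^{-1}x}} .$$
The function $U_t$ is subadditive and positively homogeneous. In round $t=0,1,\dots$, GLUCB with radius $(\beta_t)$ does the following, with ties broken in any way.

1. It picks a *leader* $h_t\in\arg\max_x\theta_t^Tx$. The *advantage* of an arm $x\ne h_t$ is $U_t(x-h_t)$.
2. If all advantages are negative, it stops and returns $h_t$. We call this round $\tau$.
3. Otherwise it picks a *challenger* $l_t$ of largest advantage, and plays an arm that maximises $\mathrm{Score}_t(\,\cdot\,;l_t-h_t)$.

A radius is *$\delta$-correct in dimension $d$* if, on every instance in $\mathbb R^d$, GLUCB returns a suboptimal arm with probability at most $\delta$. Algorithm 1 of Zaki et al. uses
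$$\beta_t=\sqrt{\log\det V_t+2\log(1/\delta)}+1, \tag{1}$$
which is $\delta$-correct by their Theorem 1.

*Table 1: Results on the squared radius under adaptive sampling.*

| Work | Sampling rule | Result |
|---|---|---|
| Abbasi-Yadkori et al. (2011) | any | $\log\det V_t$ suffices, to leading order |
| Khamaru et al. (2021) | purpose-built | normalised squared error of order $d\log t$ |
| Lattimore (2023) | purpose-built, continuous time | the general bound cannot be improved |
| This paper | that of GLUCB | wrong arm returned at $(1-\varepsilon)\log\det V_t$, and at $c\,d\log t$ |

## 3 An Arm Set that Programs GLUCB

We first define the experiments to be run. We then describe the ingredients of the arm set, and finally give it in full.

**Definition 1 (Program).** Let $\mathcal W$ be a Euclidean space, called the *workspace*, and let $\rho>0$. A program has nodes $0,1,\dots,M$. Every node is reachable from $0$, and its successors have larger numbers than it has. Node $0$ is the start and has one successor. Node $M$ is the end. Every other node $v$ is one of the following:

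- a *play node*, with a unit vector $u_v\in\mathcal W$ and one successor;
- a *test node*, with a nonzero $w_v\in\mathcal W$, a number $\gamma_v$ and two successors $v^+,v^-$.

A *run* with parameter $\vartheta^*\in\mathcal W$ and *unit* $\upsilon$ keeps a design matrix $A$ and a ridge estimate $\vartheta$, initially $I$ and $0$. At a play node it observes $\rho u_v^T\vartheta^*+\mathcal N(0,1)$ at the covariate $\rho u_v$, and updates $A$ and $\vartheta$. At a test node it moves to $v^+$ if $w_v^T\vartheta\ge\gamma_v\upsilon$, and to $v^-$ otherwise.

We require that no two of the $u_v$ be opposite. We also require that $p_v:=Au_v$, with $A$ taken just after the play at $v$, be the same for all paths to $v$. The latter is automatic for a decision tree.

The program has *size at most $N$* if $M\le N$, $\rho\ge1/N$ and $\|w_v\|+|\gamma_v|\le N$ at all test nodes. A run is *$(B,N)$-regular* if $\|\vartheta\|\le B$ throughout and every test it makes has $|w_v^T\vartheta-\gamma_v\upsilon|\ge1/N$.

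### 3.1 Ingredients of the arm set

1. **Twins.** The competitive arms come in pairs. The two members of a pair differ mainly along an unexplored coordinate, which makes the leader's twin the challenger. The rest of their difference is ours to choose, separately for each pair. Thus $l_t-h_t$ becomes a prescribed function of $\theta_t$.
2. **Single plays.** For a suitable direction, the greedy rule plays a chosen arm exactly once.
3. **Registers.** Three coordinates have true value zero, so their estimates move like random walks when they are sampled. Stopping these walks at chosen levels stores the current node in $\theta_t$. The registers are overwritten in turn, much as in the token ring of Dijkstra (1974).

The construction extends the example of Soare et al. (2014), in which two nearly identical arms cause a third arm to be played.

**Construction 1.** Fix integers $B,N$, a program of size at most $N$ with $\rho\le B^{-5}$, and a unit vector $g\in\mathcal W$. In particular $N\ge B^5$. Throughout, $B$ exceeds a sufficiently large absolute constant. We work in $\mathbb R^6\oplus\mathcal W$ and call the six new basis vectors $e_0,e_a,e_b,e_1,e_2,e_3$. Set
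$$n_0=B^4,\quad \xi=N^{-5},\quad s=N^{-51},\quad \zeta=N^{-74},\quad \eta=N^{-76}.$$

The first kind of arms are the *probes*
$$-e_0,\quad \tfrac\zeta2e_a,\quad \rho e_b,\quad \xi e_1,\ \xi e_2,\ \xi e_3,\quad \rho u_v\ \ (v\text{ a play node}).$$

The second kind are indexed by *labels*. Each label $\omega$ has a vector $z_\omega$, which decides when the label is selected, and a vector $y_\omega$, which decides what is then played. Put $y_b=(1+n_0)e_b/\rho$ and $f_0=(1+n_0)e_0$, and put $f_v=p_v/\rho$ at play nodes. For $k\in\mathbb Z^3$ with all $|k_j|\le2N^3$, let
$$\bar z_k=\sum_{j=1}^3\big(k_je_j/\xi-Nk_j^2e_0\big).$$
Let $j(k,v')=1$ if $k_1<v'$, and $j(k,v')=2$ otherwise. Writing $v=k_3$, each such $k$ gives one or two *machine labels*, according to the first row below that applies.

| Case | Label $\omega$ | $z_\omega$ | $y_\omega$ |
|---|---|---|---|
| $k_1=k_2>k_3$ | $k$ | $\bar z_k$ | $e_3/\xi$ |
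| $v$ is the start or a play node, with successor $v'$ | $k$ | $\bar z_k$ | $f_v+e_{j(k,v')}/\xi$ |
| $v$ is a test node | $(k,\sigma)$, $\sigma=\pm$ | $\bar z_k+\sigma N^{-14}(w_v-2\gamma_ve_0)$ | $e_{j(k,v^\sigma)}/\xi$ |
| otherwise | $k$ | $\bar z_k$ | $y_b$ |

There are also two *final labels* $\circ$ and $\star$, with
$$z_\circ=N^{16}(2e_b-e_0),\qquad z_\star=z_\circ+g+e_0/N,\qquad y_\circ=y_\star=y_b .$$
Each label gives two arms, which we call *contenders* and which are each other's *twins*:
$$x_{\omega,i}=\tfrac12e_0+\eta\big(sz_\omega+i(e_a+\zeta y_\omega)\big),\qquad i\in\{0,1\}.$$
The arm set $\mathcal X$ consists of the probes and the contenders. The parameter is $\theta^*=\frac12(e_0+e_a+e_b)+\vartheta^*$, where $\|\vartheta^*\|\le\frac12$.

From the definitions,
$$\|y_\omega\|\le N^6\ \text{ and }\ \|z_\omega\|\le N^{17}\ \text{ for all labels},\qquad \|z_\omega\|\le N^9\ \text{ for machine labels}. \tag{2}$$
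Hence every contender is within $2\eta$ of $e_0/2$. There are at most $N^{10}$ arms, all in the unit ball. If $\vartheta^*=0$, the unique best arm is $x_{\star,1}$ and the second best is $x_{\circ,1}$, so that $\Delta_{\min}=N^{-128}/2$.

We say that a label $\omega$ *leads* in round $t$ if $\theta_t^Tz_\omega\ge\theta_t^Tz_{\omega'}+N^{-15}$ for every $\omega'\ne\omega$.

**Proposition 1.** *Suppose that only probes other than $\frac\zeta2e_a$ have been played, that $\|\theta_t\|\le N$ and $1\le\beta_t\le N$, and that $\omega$ leads. Let $h$ be a contender of largest estimated reward, and $h'$ its twin. Then $h$ has label $\omega$ and $U_t(h'-h)>0$. Moreover, $U_t(h'-h)>U_t(x-h)$ for every contender $x\ne h,h'$.*

## 4 Analysis of GLUCB

Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For all integers $d\ge8$ and $T\ge d^C$, there is an instance in $\mathbb R^d$ with $K\le T$ and $\Delta_{\min}\ge1/T$ such that, for every radius satisfying*
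$$\beta_t^2\le(1-\varepsilon)\log\det V_t+c\,d\log T\qquad\text{for all }t\le T,$$
*GLUCB stops by round $T$ and returns a suboptimal arm with probability at least $1-\varepsilon$.*

**Corollary 1.** *Let $d\ge8$.*

*(i) Let $0\le\kappa<1$ and $\delta\in(0,1)$, and let $\psi\ge0$ be any function with $\psi(t)=o(\log t)$. Then the radius $\sqrt{\kappa\log\det V_t+2\log(1/\delta)+\psi(t)}+1$ is not $\delta$-correct in dimension $d$.*

*(ii) There are absolute constants $c_0,C_0>0$ such that every deterministic nondecreasing sequence $(\beta_t)$ that is a $\delta$-correct radius in dimension $d$, for some $\delta<1/2$, has $\beta_t^2\ge c_0\,d\log t$ for all $t\ge d^{C_0}$.*

**Note 1.** By (1), the radius in (i) is $\delta$-correct for $\kappa=1$ and $\psi=0$. So the threshold is exactly $\kappa=1$.

**Note 2.** The instance in Theorem 1 is chosen before the radius, so the theorem covers radii that depend on the arm set. Taking $T=\lceil d^C\rceil$ gives polynomially many arms. For fixed $\delta$ and large $d$, this rules out squared radii such as $d^{0.99}\,\mathrm{polylog}(K,t,1/\delta)$.

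To state the cost in samples, let
$$H=\inf_{w}\max_{x\ne x^*}\frac{\|x^*-x\|^2_{(\sum_{x'} w_{x'}x'x'^T)^{-1}}}{\Delta_x^2},$$
where $w$ ranges over probability vectors on $\mathcal X$. The information-theoretic lower bound on the expected number of samples is $H\log\frac1{2.4\delta}$ (Fiez et al., 2019).

**Corollary 2.** *Let $(\beta_t)$ and $\delta$ be as in Corollary 1(ii). Fix any arm set that spans $\mathbb R^d$ and any $\theta$ with a unique best arm, and let $\theta^*=\mu\theta$. Then*
$$\liminf_{\mu\downarrow0}\ \mathbb P\Big(\tau\ge\frac{c_0}8\,d\,H\log H\Big)\ge1-2\delta .$$

Thus a correct radius of this kind pays the factor $d$ on every spanning arm set, once the gaps are small. The next two subsections give the two halves of the proof of Theorem 1.

### 4.1 GLUCB runs every program

**Theorem 2.** *Run GLUCB on Construction 1. On the same probability space one can define a random variable $\upsilon$, a run of the program with unit $\upsilon$ whose noise is independent of $\upsilon$, and an event $\mathcal G$ of probability $1-O(1/B)$ on which $|\upsilon-1|\le1/B$, so that the following holds.*

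*Suppose that $\mathcal G$ occurs, that the run is $(B,N)$-regular, and that $\beta_t\le B$ for $t\le N^{150}$. Then either GLUCB returns the suboptimal arm $-e_0$ before round $n_0$, or both of the following are true.*

*(a) GLUCB reaches a round $t_1\le4N^6$ by which its plays that are not orthogonal to $\mathcal W$ are exactly the plays of the run, in the same order and with the same rewards.*

*(b) Let $A,\vartheta$ be the final values of the run. Suppose that*
$$g^T\vartheta+(\beta_t+1)\|g\|_{A^{-1}}\le0 \tag{3}$$
*in every round $t\le N^{150}$ in which $\det V_t\le B^{17}\det A$. Then GLUCB stops by round $N^{150}$ and returns $x_{\circ,0}$ or $x_{\circ,1}$.*

The implied constant is absolute. The registers are played very often, but their probes are so short that they hardly change $V_t$. The six extra coordinates add only $O(\log B)$ to $\log\det V_t$, however long the program is. This is why Theorem 1 has the sharp constant.

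Besides Proposition 1, the proof uses the following observation.

**Lemma 1.** *Let $A$ be positive definite and $u$ a unit vector. Put $A'=A+\rho^2uu^T$ and $f=A'u/\rho$, and consider $\mathrm{Score}(\rho u';f)$ over unit vectors $u'$.*

*(i) With design matrix $A$, the maximum exceeds $1$ and is attained only at $u'=\pm u$.*

*(ii) With design matrix $A'$, every score is at most $(1+\rho^2/\|A'\|)^{-1/2}$.*

### 4.2 A program that uses up the whole radius

The next program is a batched and quantised form of the design of Lai and Wei (1982). The source of its bias is theirs. We need a version that is a program of controlled size and whose bias lies in a fixed direction.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $\alpha>0$ and integers $\Lambda,L_0\ge2$ with the following property. For all integers $m\ge1$ and $L,B\ge L_0$, there are a unit vector $g\in\mathbb R^{2m}$ and a program on $\mathbb R^{2m}$ with $\rho\le B^{-5}$ and size at most $N:=mB^{10}\Lambda^L$ such that the following holds. For $\vartheta^*=0$ and each fixed $\upsilon$ with $|\upsilon-1|\le1/B$, with probability at least $1-\varepsilon$, every test made has $|w_v^T\vartheta-\gamma_v\upsilon|\ge1/N$, and the final values satisfy*
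$$\log\det A\le(1+\varepsilon)\alpha mL,\qquad g^T\vartheta\le-\sqrt{(1-\varepsilon)\alpha mL}\;\|g\|_{A^{-1}} .$$

## 5 Conclusion and future work

Greedy variance reduction does not protect GLUCB from the bias of adaptive sampling. On a suitable arm set it reproduces a worst-case design and, if its radius is reduced, gives a wrong answer. A sharper analysis therefore cannot lower the leading term of (1). Any improvement must change the algorithm or use properties of particular arm sets.

Our instances are worst-case constructions with very large constants, and they say little about typical problems. We have not treated dimensions $d\le7$, or LinGapE with its initial play of every arm. The constant in front of $\log\det V_t$ is sharp, but the best constant in front of $d\log t$ remains open. It would also be interesting to know which other leader–challenger rules can be programmed in this way.

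## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

R. Degenne, P. Ménard, X. Shang and M. Valko. Gamification of pure exploration for linear bandits. *ICML*, 2020.

E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 17(11), 1974.

T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21, 1941.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021 (revised version).

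T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1), 1982.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

L. Xu, J. Honda and M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. *AISTATS*, 2018.

M. Zaki, A. Mohan and A. Gopalan. Towards optimal and efficient best arm identification in linear bandits. arXiv:1911.01695, 2019.

## 6 Appendix

### 6.1 Proof of Proposition 1

We measure differences of rewards and advantages in units of $\eta$. By assumption, $\theta_t^Te_a=0$ and $V_te_a=e_a$. By (2), $|\zeta\theta_t^Ty_{\omega'}|\le N^{-67}$ for every label $\omega'$. Since $sN^{-15}=N^{-66}$, both contenders with label $\omega$ exceed every other contender in estimated reward by at least $N^{-66}-2N^{-67}$. So $h$ has label $\omega$, say $h=x_{\omega,i}$.

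For $x=x_{\omega',i'}$ we have $(x-h)/\eta=(i'-i)e_a+u$, where $u\perp e_a$ and
$$\|u\|\le2sN^{17}+2\zeta N^6\le3N^{-34}.$$
The $V_t^{-1}$-norm of $(x-h)/\eta$ is therefore at most $3N^{-34}$ if $i'=i$. It lies in $[1,1+5N^{-68}]$ if $i'\ne i$. Hence the advantage of $x$ is

- at least $\beta_t-N^{-67}$ if $x=h'$;
- at most $\beta_t+7N^{-67}-N^{-66}$ if $i'\ne i$ and $\omega'\ne\omega$;
- at most $3N^{-33}$ if $i'=i$.

The first bound is positive and exceeds the other two. ∎

### 6.2 Proof of Lemma 1

Let $G=I+\rho^2A^{-1}$. Then $A^{-1}f=Gu/\rho$ and $1+\rho^2u'^TA^{-1}u'=u'^TGu'$. So the score in (i) is $|u'^TGu|/\sqrt{u'^TGu'}$. By Cauchy–Schwarz this is at most $\sqrt{u^TGu}$, with equality only for $u'=\pm u$. Also $u^TGu>1$.

In (ii), $A'^{-1}f=u/\rho$. The score is $|u'^Tu|/\sqrt{1+\rho^2u'^TA'^{-1}u'}$, and the bound follows. ∎

### 6.3 Proof of Theorem 2

#### The coupling and the event $\mathcal G$

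Let $W_j$, $j\in\{0,a,b,1,2,3\}$, be independent standard Brownian motions. The $n$-th play of the probe along $e_j$ receives the noise $W_j(n)-W_j(n-1)$, with the sign reversed for $j=0$. The workspace probes share one further independent noise sequence, which the run also uses. The contenders have noise of their own.

Let $\ell_j$ be the length of the probe along $e_j$. If only probes have been played, then $V_t$ is block diagonal. If in addition the probe along $e_j$ has been played $n$ times, the corresponding entries of $V_t$ and $\theta_t$ are $1+\ell_j^2n$ and
$$\hat\theta_j(n)=\frac{\ell_j^2n\,e_j^T\theta^*+\ell_jW_j(n)}{1+\ell_j^2n}.$$
Define
$$\upsilon=2\hat\theta_0(n_0),\qquad r_j(n)=\frac{W_j(n)}{N\upsilon(1+\xi^2n)}\quad(j=1,2,3).$$
Let $\mathcal G$ be the event that the following all hold.

- **G1.** For $j\in\{0,a,b\}$ and all $n$, $|\hat\theta_j(n)|\le B$. Moreover $|\hat\theta_j(n)-\frac12|\le\frac1{2B}$ whenever $1+\ell_j^2n\ge n_0$.
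- **G2.** $|\hat\theta_0(n)|\ge N^{-2}$ for $1\le n\le n_0$.
- **G3.** For $j=1,2,3$ and $1\le n\le N^6$, we have $|W_j(n)|\le N^4$ and $|W_j(n)-W_j(n-1)|\le N/4$. Also $\max_{n\le N^6}W_j(n)\ge3N^2$.
- **G4.** For $j=1,2,3$ and $n\le N^6$, $r_j(n)$ is at distance at least $N^{-11}$ from every point of $(\mathbb Z+\frac12)\cap[-2N^3,2N^3]$.
- **G5.** $|2\hat\theta_b(n)-\upsilon/2|\ge N^{-6}$ whenever $1+\rho^2n<n_0$.

We check that $\mathbb P(\mathcal G)=1-O(1/B)$.

For G1, put $x=\ell_j^2n$. Then $\hat\theta_j(n)-\frac12=(\widetilde W(x)-\frac12)/(1+x)$ for a standard Brownian motion $\widetilde W$. Apply the bound $\mathbb P(\exists x:|\widetilde W(x)|\ge p+qx)\le2e^{-2pq}$ with $(p,q)=(B/2,B/2)$ and with $(p,q)=(B^2,1/(4B))$. Note that G1 gives $|\upsilon-1|\le1/B$.

For G3, Kolmogorov's inequality shows that the first bound fails with probability $O(N^{-2})$. Except with probability $O(N^6e^{-N^2/32})$, no $W_j$ moves more than $N/4$ from its starting value within any interval $[n-1,n]$ with $n\le N^6$. By the reflection principle, each $W_j$ reaches $4N^2$ by time $N^6$ except with probability $O(1/N)$. These facts imply G3.

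For the rest, recall that a Gaussian with standard deviation $\varsigma$ is within $x$ of a given point with probability at most $x/\varsigma$. In G2 the standard deviations are at least $1/(2B^2)$, so the failure probability is at most $2B^6/N^2$. For G4 and G5, condition on $\upsilon\in[0.9,1.1]$, which settles the case $n=0$. In G4 there are $O(N^9)$ conditions, with standard deviations at least $1/(2N)$. In G5 there are at most $N^3$ conditions, with standard deviations at least $\rho/n_0\ge N^{-2}$. Each of G4 and G5 thus fails with probability $O(1/N)$.

The remaining argument is deterministic. We drop the index $t$ and write $\theta(j)$, $y(j)$ for coordinates and $V(j)$ for diagonal entries.

#### Three facts used throughout

We follow GLUCB round by round through four phases, and maintain three invariants:

- only probes have been played;
- the workspace plays are an initial segment of those of the run;
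- each register probe $\xi e_j$ has been played fewer than $N^6$ times.

By G1, G3 and regularity, these imply $\|\theta\|\le3B$.

**Scores.** The probe along $e_j$ has score
$$\frac{\ell_j|y(j)|}{\sqrt{V(j)(V(j)+\ell_j^2)}} \tag{4}$$
against $y$. A contender $x$ is within $2\eta$ of $e_0/2$, and $|e_0^TV^{-1}y|\le\sqrt2\,\mathrm{Score}(-e_0;y)$. Therefore
$$\mathrm{Score}(x;y)\le\mathrm{Score}(-e_0;y)/\sqrt2+2\eta\|y\|. \tag{5}$$

**Twins.** Suppose that the leader and the challenger are twins with label $\omega$, and that $V(a)<n_0$. Their difference is a multiple of $y=e_a/\zeta+y_\omega$, and in this case we always quote scores against $y$. By (4), the $a$-probe has score between $1/(2n_0+2)$ and $1/2$. Since $2\eta\|y\|\le4N^{-2}$, (5) shows that every contender scores less than the best probe. So a probe is played.

**Probes drop out.** Suppose that $V(0)\ge n_0$. By G1, every contender $h$ has estimated reward at least $1/5$. For every probe $x$,
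$$U(x-h)\le3B\rho-\tfrac15+B\big(\tfrac32B^{-2}+2\rho\big)<0. \tag{6}$$
So no probe is the leader or the challenger.

#### Phase 1: fixing the unit

We claim that in each round $t<n_0$, GLUCB either plays $-e_0$ or stops and returns $-e_0$. By induction, $\theta=\theta(0)e_0$.

Divide the arms into three groups: $\{-e_0\}$, the other probes, and the contenders. They lie within $\rho$ of $-e_0$, $0$ and $e_0/2$ respectively. Suppose the leader and the challenger are in different groups. Their difference $y$ has $|y(0)|\ge0.4$ and $\|y\|\le2$, and its part orthogonal to $e_0$ has norm at most $2\rho$. Then $-e_0$ scores at least $0.4/(1+n_0)$, while the other probes score at most $2\rho^2$. By (5), $-e_0$ is played.

By G2 there are three cases.

- If $t=0$, all advantages are positive. The challenger is an arm farthest from the leader, so it is in a different group.
- If $\theta(0)<0$, the leader is $-e_0$. GLUCB either returns it or picks a challenger from a different group.
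- If $\theta(0)\ge N^{-2}$, the leader is a contender. The label $(0,0,0)$ has $\theta^Tz=0$, and all others have $\theta^Tz\le-\theta(0)$, so $(0,0,0)$ leads. By Proposition 1, GLUCB does not stop, and the challenger is a probe or the twin. A probe is in a different group. With the twin, $y_\omega=(1+n_0)e_0+e_1/\xi$. By (4), $-e_0$ then scores $(1+n_0)/\sqrt{(1+t)(2+t)}>1$, while every other probe scores at most $1$.

This proves the claim. From now on we assume that round $n_0$ is reached. The arm $-e_0$ will not be played again, so $V(0)=1+n_0$ and $\theta(0)=\upsilon/2$ for the rest of the proof.

#### Phase 2: running the program

In this phase the probes along $e_a$ and $e_b$ are not played. Write $r_j$ for $r_j(n)$, where $n$ is the current number of plays of register $j$. Then $\theta(j)/\xi=N\upsilon r_j$, so
$$\theta^T\bar z_k=\frac{N\upsilon}2\sum_{j=1}^3\big(r_j^2-(k_j-r_j)^2\big).$$
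Call the integer triple nearest to $(r_1,r_2,r_3)$ the *state*. By G3, $|r_j|\le N^3/\upsilon$, so the state is one of the triples used in the construction. By G4, its value $\theta^T\bar z_k$ exceeds that of every other triple by at least $N^{-11}$.

The extra term of a test label contributes $\sigma N^{-14}(w_v^T\vartheta-\gamma_v\upsilon)$, which has absolute value at most $N^{-12}$. Since $\theta(b)=0$, both final labels have $\theta^Tz<-1$, whereas the label $(0,0,0)$ has $\theta^Tz=0$. Consequently:

- if the state has one label, that label leads;
- if the state has two labels, and its test is the one the run makes with the current $\vartheta$, then by regularity the label with the run's outcome $\sigma$ leads.

In both cases, Proposition 1 and (6) show that GLUCB continues, with the twins of that label as leader and challenger.

Two more observations are needed. First, if $y_\omega$ contains the term $e_j/\xi$, then by (4) the probe of register $j$ has score in $[1-N^{-4},1]$. Second, by G3, one play of this probe changes $r_j$ by at most $(N/4+N^4\xi^2)/(N\upsilon)<1$. So it changes the $j$-th entry of the state by at most one.

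Say that GLUCB *arrives at $v$* when the state is $(v,v,v)$ and the workspace plays made so far are those the run makes before node $v$. It arrives at $0$ in round $n_0$. Suppose it has arrived at $v<M$, and let $v'>v$ be the next node of the run. We show that it arrives at $v'$.

*The workspace play.* If $v$ is a play node, the workspace part of $y_\omega$ is $f_v$. By Lemma 1(i), $\rho u_v$ is the unique best workspace probe, and its score exceeds $1$. So it is played. We have $\rho^2/\|A\|\ge\rho^2/(1+\rho^2N)\ge1/(2N^2)$. By Lemma 1(ii), after this play every workspace probe scores at most $1-N^{-3}$ against $f_v$.

If $v=0$, the score of $-e_0$ against $f_0$ is $\sqrt{(1+n_0)/(2+n_0)}\le1-N^{-3}$. If $v$ is a test node, $y_\omega$ contains only a register term. The $a$-probe scores at most $1/2$. So in each of the following three stages, the register named in $y_\omega$ has the highest score and is played.

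*Stage 1.* The state is $(k_1,v,v)$ with $k_1<v'$. The second or third row of the table applies, and register 1 is played. The entry $k_1$ moves in steps of at most one, so this stage can end only with $k_1=v'$.

*Stage 2.* The state is $(v',k_2,v)$ with $k_2<v'$. The same row applies, and register 2 is played until $k_2=v'$.

*Stage 3.* The state is $(v',v',k_3)$ with $k_3<v'$. The first row applies, and register 3 is played until $k_3=v'$.

The estimate $\vartheta$ does not change during these stages. So if $v$ is a test node, the test read in Stages 1 and 2 is always the run's test at $v$.

No entry of the state ever exceeds $M\le N$. By G3, $r_j(n)\ge2N$ for some $n\le N^6$. So register $j$ is played fewer than $N^6$ times in total. This maintains the invariant and shows that every stage ends.

By induction, GLUCB arrives at $M$ in a round $t_1\le n_0+M+3N^6\le4N^6$. This proves (a).

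#### Phase 3: revealing the final labels

Assume the hypothesis of (b). We shall see that from now on only the probes along $e_a$ and $e_b$ are played, and that
$$V(a)\le1+n_0,\qquad V(b)\le3(1+n_0)^2. \tag{7}$$
The registers contribute a factor of at most $(1+N^{-4})^3\le2$ to $\det V$. So (7) gives
$$\det V\le6(1+n_0)^4\det A\le B^{17}\det A .$$
It also bounds the number of rounds by $t_1+4n_0N^{148}+3(1+n_0)^2N^2\le N^{150}$. Hence (3) holds in every remaining round. Since $\|A\|\le1+N$,
$$U(z_\star-z_\circ)\le U(g)+U(e_0)/N\le-\|g\|_{A^{-1}}+1/N\le-1/N. \tag{8}$$

Phase 3 lasts while $V(b)<n_0$. The values of the machine labels no longer change, so $(M,M,M)$ stays ahead of the other machine labels by at least $N^{-15}$. By (2), its value $\theta^Tz$ has modulus at most $3BN^9\le N^{10}/2$. By G5, $|\theta^Tz_\circ|\ge N^{10}$. By (8), $\theta^Tz_\circ\ge\theta^Tz_\star+1/N$. So either $(M,M,M)$ or $\circ$ leads.

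Both of these labels have $y_\omega=y_b$. By Proposition 1 and (6), GLUCB continues with a pair of twins. By (4), the $b$-probe scores more than $1$, so it is played.

#### Phase 4: stopping

Now $V(b)\ge n_0$. We claim that
$$U(x_{\omega,i}-x_{\circ,i})<0\qquad\text{for all }\omega\ne\circ\text{ and }i\in\{0,1\}. \tag{9}$$
For $\omega=\star$ this is (8). For a machine label, $(x_{\omega,i}-x_{\circ,i})/(\eta s)=-z_\circ+u$ with $\|u\|\le2N^9$. By G1,
$$U(-z_\circ)+U(u)\le N^{16}\Big(-\frac12+\frac3{2B}+\frac3B\Big)+8BN^9<0,$$
which proves (9).

By (6) and (9), the leader is $x_{\circ,i}$ for some $i$. The probes and the other arms $x_{\omega,i}$ have negative advantage. By (9) and subadditivity, each $x_{\omega,1-i}$ with $\omega\ne\circ$ has smaller advantage than the twin $x_{\circ,1-i}$. So GLUCB either stops and returns $x_{\circ,i}$, or takes the twin as challenger.

If $V(a)\ge n_0$, then G1 gives
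$$U(-e_a-\zeta y_b)\le-\frac12+\frac1{2B}+\frac1B+4B\zeta N^6<0.$$
In that case the leader is $x_{\circ,1}$, its twin has negative advantage, and GLUCB stops.

If $V(a)<n_0$ and GLUCB continues, the only probes with nonzero score are those along $e_a$ and $e_b$. The $b$-probe scores at most $(1+n_0)/V(b)$, and the $a$-probe scores at least $1/(2n_0+2)$. So the $b$-probe can be played only if $V(b)\le2(1+n_0)^2$. This maintains (7). As (7) bounds the number of rounds, GLUCB stops by round $N^{150}$, and (b) follows. ∎

### 6.4 Proof of Lemma 2

Let $J$ be a large integer, to be chosen in terms of $\varepsilon$. Put $r=1+1/J$, $\phi=1-r^{-2}$ and $\alpha=2\log r$, so that $\phi/\alpha=1+O(1/J)$. Here $O(\cdot)$ hides absolute constants and $O_J(\cdot)$ hides constants depending only on $J$. We take $L_0\ge J^2$.

Let $q(z)$ be $(\lfloor Jz\rfloor+\frac12)/J$, clipped to $[-J,J]$. Then $|q(z)-z|\le(1+z^2)/J$. The function $F(z)=q(z/\upsilon)$ takes values in $\frac1{2J}\mathbb Z$ and satisfies
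$$\frac1{2J}\le|F(z)|\le J,\qquad |F(z)-z|\le\frac{3(1+z^2)}J. \tag{10}$$
Its value is determined by comparing $z$ with the numbers $\upsilon i/J$ for integers $|i|\le J^2$.

**One plane.** We view $\mathbb R^2$ as the parameter space of a weighted regression with a slope and an intercept. A play of $\rho(x,1)/\sqrt{1+x^2}$ is an observation at the design point $x$ with weight $\rho^2/(1+x^2)$. After rescaling, its response is centred Gaussian with variance equal to the reciprocal of the weight. The regulariser $I$ acts as one observation of weight $1$ at $x=0$ with response $0$, together with an extra $1$ in the entry $A_{11}$.

The experiment has batches $k=0,\dots,L-1$. Before batch $k$, the total weight is $r^{2k}$. Let $\bar x_k$ and $\bar y_k$ be the weighted means of the design points and the responses at that time, and put $Z_k=r^k\bar y_k$. Batch $k$ places weight $(r^2-1)r^{2k}=\phi r^{2k+2}$ at the point
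$$x_k=\bar x_k+r^{-k}F(Z_k).$$
Its mean response is $G_k/(\sqrt\phi\,r^{k+1})$, where the $G_k$ are independent standard Gaussians. Hence $Z_0=\bar x_0=0$ and
$$Z_{k+1}=Z_k/r+\sqrt\phi\,G_k,\qquad \bar x_{k+1}=\bar x_k+\phi r^{-k}F(Z_k). \tag{11}$$
In particular $|\bar x_k|\le2J$ and $|x_k|\le3J$.

**This is a program.** The second normal equation gives $Z_k=r^k(\bar x_k,1)^T\vartheta$. So for $k\ge1$, the value $F(Z_k)$ is found by at most $2J^2+1$ tests with $w=r^k(\bar x_k,1)$ and $\gamma=i/J$. Here $\bar x_k$ is determined by the outcomes of earlier tests. Batch $0$ needs no test.

Take $1/\rho=2B^5(J(J+1))^{L+1}$. By (11), $2J(J+1)^{L+1}x_k$ is an integer. So is $J^{2L}(r^2-1)r^{2k}$. Hence the number of plays in batch $k$, which is $\rho^{-2}(r^2-1)r^{2k}(1+x_k^2)$, is an integer. The experiment is therefore a decision tree with at most $B^{10}e^{O_J(L)}$ nodes, and the tree does not depend on $\upsilon$.

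Run this tree in each of $m$ orthogonal planes in turn, joining the leaves of one copy to the root of the next. Add the start and end nodes. Since $A$ is block diagonal, $p_v$ depends only on the path within the current tree. Every $u_v$ has a positive intercept coordinate, so no two are opposite. For $\Lambda$ large in terms of $J$, the size is at most $N=mB^{10}\Lambda^L$.

For $k\ge1$, $Z_k$ is Gaussian with variance at least $\phi$. So some test has margin below $1/N$ with probability at most $mL(2J^2+1)/(N\sqrt\phi)$. This is at most $\varepsilon/2$ for $\Lambda$ large.

**The final estimate.** In one plane, let $S_{xx}$ be $1$ plus the weighted centred sum of squares of the design points. Let $S_{xy}$ be the weighted centred sum of products of design points and responses. The Schur complement formula gives
$$\det A=r^{2L}S_{xx},\qquad (A^{-1})_{11}=1/S_{xx},\qquad \vartheta_1=S_{xy}/S_{xx}.$$
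Batch $k$ adds $\phi r^{2k}(x_k-\bar x_k)^2$ to $S_{xx}$. It adds to $S_{xy}$ the product of $\phi r^{2k}(x_k-\bar x_k)$ and the difference between its mean response and $\bar y_k$. Therefore
$$S_{xx}=1+\phi\sum_{k<L}F(Z_k)^2,\qquad S_{xy}=-\phi\sum_{k<L}F(Z_k)Z_k+\frac{\sqrt\phi}r\sum_{k<L}F(Z_k)G_k .$$

Put $X=S_{xx}/(\phi L)$ and $Y=-S_{xy}/(\phi L)$. By (11), $Z_k\sim\mathcal N(0,1-r^{-2k})$. By (10), both $\mathbb EF(Z_k)^2$ and $\mathbb E[F(Z_k)Z_k]$ equal $1-r^{-2k}+O(1/J)$. As $L\ge J^2$, both $\mathbb EX$ and $\mathbb EY$ equal $1+O(1/J)$.

For $j,k\ge1$, the correlation of $Z_j$ and $Z_k$ lies in $[0,r^{-|j-k|}]$. Gebelein's inequality (1941) says that square-integrable functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. Also, $\sum_kF(Z_k)G_k$ is a martingale with variance at most $J^2L$. Hence $X$ and $Y$ have variance $O_J(1/L)$. Since $X\ge1/(4J^2)$ by (10),
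$$\mathbb E|X-\mathbb EX|+\mathbb E\Big|\frac1X-\frac1{\mathbb EX}\Big|+\mathbb E\Big|\frac YX-\frac{\mathbb EY}{\mathbb EX}\Big|=O_J(L^{-1/2}).$$

Let a bar denote the average over the $m$ planes. By the triangle inequality and Markov's inequality, with probability $1-O_J(L^{-1/2})$ the averages $\overline X$, $\overline{1/X}$ and $\overline{Y/X}$ all equal $1+O(1/J)$. This bound is uniform in $m$ and $\upsilon$.

Let $g$ have entry $m^{-1/2}$ in each slope coordinate and $0$ elsewhere. On the event just described,
$$\frac{g^T\vartheta}{\|g\|_{A^{-1}}}=-\sqrt{m\phi L}\;\frac{\overline{Y/X}}{\big(\overline{1/X}\big)^{1/2}}=-\sqrt{\alpha mL}\,\big(1+O(1/J)\big).$$
By concavity of the logarithm, $\log\det A\le\alpha mL+m\log(\phi L\overline X)$. Choosing first $J$ and then $L_0$ large enough completes the proof. ∎

### 6.5 Proof of Theorem 1

Let $\varepsilon'=\varepsilon/8$, and take $\alpha,\Lambda,L_0$ from Lemma 2 applied with $\varepsilon'$. Set
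$$m=\Big\lfloor\frac{d-6}2\Big\rfloor\ge\frac d9,\qquad B=\lceil d\log T\rceil,\qquad L=\Big\lfloor\frac{\log T}{300\log\Lambda}\Big\rfloor,\qquad Q=\alpha mL .$$
By taking $C$ large, we can make $B$, $L$ and $Q$ as large as needed for all $T\ge d^C$. We can also ensure that $mB^{10}\le T^{1/300}$, so that $N=mB^{10}\Lambda^L$ satisfies $N^{150}\le T$. Moreover, $Q\ge c_1d\log T$ with $c_1=\alpha/(5400\log\Lambda)$. Hence $17\log B\le\varepsilon'Q$ for $C$ large. Let $c=\min\{1,\varepsilon'c_1\}$.

Apply Construction 1 to the program and the vector $g$ of Lemma 2, with $\vartheta^*=0$. If $d$ is odd, leave one coordinate unused. This instance has $K\le N^{10}\le T$ and $\Delta_{\min}=N^{-128}/2\ge1/T$. For $t\le T$, the assumed bound on the radius gives
$$\beta_t^2\le d\log(1+T)+d\log T\le B^2 .$$

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for adaptively chosen covariates $x_n$ and $1$-subgaussian noise $\epsilon_n$, with probability at least $1-\delta'$,
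$$\Big\|\sum_{n\le t}x_n\epsilon_n\Big\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/\delta')\qquad\text{for all }t.$$
Apply this to the run with $\delta'=1/B$. With probability at least $1-1/B$, throughout the run,
$$\|\vartheta\|^2\le\|\vartheta\|_A^2\le d\log(1+N)+2\log B\le B^2 .$$
The noise of the run is independent of $\upsilon$, so Lemma 2 applies conditionally on $\upsilon$. Thus, with probability at least $1-\varepsilon'-O(1/B)\ge1-\varepsilon$, the event $\mathcal G$ occurs, the run is $(B,N)$-regular, and both inequalities of Lemma 2 hold.

On this event, consider a round $t\le N^{150}$ with $\det V_t\le B^{17}\det A$. Then $\log\det V_t\le(1+2\varepsilon')Q$, so
$$\beta_t^2\le(1-8\varepsilon')(1+2\varepsilon')Q+\varepsilon'Q\le(1-5\varepsilon')Q .$$
As $Q$ is large, $\beta_t+1\le\sqrt{(1-\varepsilon')Q}$, and (3) follows from Lemma 2. By Theorem 2, GLUCB stops by round $T$ and returns $-e_0$, $x_{\circ,0}$ or $x_{\circ,1}$. None of these is the best arm $x_{\star,1}$. ∎

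### 6.6 Proof of Corollary 1

(i) Choose $\nu>0$ and $\varepsilon\in(0,1-\delta)$ with $(1+\nu)\kappa\le1-\varepsilon$. We have $(\sqrt x+1)^2\le(1+\nu)x+1+1/\nu$. So for $t\le T$ the squared radius is at most $(1-\varepsilon)\log\det V_t+o(\log T)$. For large $T$, Theorem 1 gives an instance with error probability at least $1-\varepsilon>\delta$.

(ii) Let $c_0,C_0$ be the constants of Theorem 1 for $\varepsilon=1/2$. Suppose that $\beta_T^2<c_0d\log T$ for some $T\ge d^{C_0}$. By monotonicity, the hypothesis of Theorem 1 holds. The error probability on its instance is then at least $1/2>\delta$, a contradiction. ∎

### 6.7 Proof of Corollary 2

The convex hull of $\mathcal X$ has at least two vertices. So there is a $\theta'$ whose unique best arm differs from $x^*$. Fix $t_0$. As $\mu\downarrow0$, the total variation distance between the laws of the first $t_0$ rounds under $\mu\theta$ and $\mu\theta'$ tends to $0$. Every answer is wrong under at least one of these two parameters. Hence $\mathbb P(\tau\le t_0)\le2\delta+o(1)$.

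Give each arm $x$ its own noise sequence, with partial sums $S_x(n)$, and let $n_x$ be its number of plays by round $t$. By Cauchy–Schwarz,
$$\|\theta_t-\theta^*\|_{V_t}\le1+\Big(\sum_{x:\,n_x>0}\frac{S_x(n_x)^2}{n_x}\Big)^{1/2}.$$
By the law of the iterated logarithm, $\max_{1\le n\le t}S_x(n)^2/n=o(\log t)$ almost surely. By Corollary 1(ii), the event
$$\|\theta_t-\theta^*\|_{V_t}\le\beta_t/2\quad\text{in all rounds }t>t_0$$
therefore has probability tending to $1$ as $t_0\to\infty$, uniformly in $\mu$.

Suppose that this event occurs and $t_0<\tau<\infty$. The stopping rule gives
$$(h_\tau-x)^T\theta^*>\tfrac12\beta_\tau\|h_\tau-x\|_{V_\tau^{-1}}\qquad\text{for all }x\ne h_\tau .$$
So $h_\tau=x^*$, and $\|x^*-x\|^2_{V_\tau^{-1}}/\Delta_x^2<4/\beta_\tau^2$ for all $x\ne x^*$.

Choose $n'$ with $I\preceq n'\sum_xxx^T$. Then $V_\tau\preceq(\tau+Kn')\sum_xw_xxx^T$ for the probability vector $w_x=(n_x+n')/(\tau+Kn')$. Hence $H\le4(\tau+Kn')/\beta_\tau^2$.

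Take $t_0\ge\max\{Kn',d^{C_0}\}$ so large that $c_0d\log t_0\ge8$. Then $\tau\ge\frac{c_0}8dH\log\tau\ge H$, and so $\tau\ge\frac{c_0}8dH\log H$. This bound also holds if $\tau=\infty$. Letting $\mu\downarrow0$ and then $t_0\to\infty$ completes the proof. ∎
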